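# On Sampling-controlled Stochastic Approximation Below the Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative algorithm with noisy inputs can be made to converge with a fixed stepsize by averaging more and more measurements before each step. Dupuis and Simha proved almost sure convergence when the noise has exponential moments and iteration $n$ uses $c_n\log n$ measurements, where $c_n\to\infty$. We keep their recursion and their estimator, but choose the number of measurements sequentially, under a budget that is never exceeded. A first-moment tail condition then suffices. If the estimated function is continuous near the solution, the average number of measurements per iteration may grow arbitrarily slowly. If it is continuous only at the solution, any fixed iterate of the logarithm suffices. With no continuity, any growth faster than $\log n$ suffices. One sampling rule achieves all three results. We prove that none of the three growth conditions can be relaxed for any rule, and that the tail condition is sharp.

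# 1 Introduction

Many root-finding and optimization algorithms must be run on estimates of the quantities they need. Robbins and Monro [14] suppress the resulting noise by decreasing the stepsize. In *sampling-controlled* stochastic approximation the stepsize is fixed, and iteration $n$ averages $L(n)$ fresh samples. The basic question is how many samples are needed for convergence with probability one.

Dupuis and Simha [4] answered it for a large class of possibly discontinuous algorithms that are stable under small perturbations. Their main theorem gives almost sure convergence for $L(n)=c_n\log n$, $c_n\to\infty$, provided the noise has uniformly bounded exponential moments. They expressed the belief that no slower growth would do.

Later work has retained this rate. Homem-de-Mello [8] obtains consistent estimators under the condition that $\sum_n\alpha^{L(n)}<\infty$ for all $\alpha\in(0,1)$. Pasupathy, Glynn, Ghosh and Hashemi [12], whose setting is closest to that of [4], prove consistency with faster than logarithmic growth for light tails and polynomial growth for heavy tails. Sample sizes that are stopping times were proposed for such recursions by Hashemi, Ghosh and Pasupathy [7]. In the trust-region methods of Ha, Shashaani and Pasupathy [6], they are combined with a deterministic, logarithmically growing inflation factor that secures almost sure convergence. Jastrzębski [9] avoids a prescribed minimum by computing each sample size from earlier batches. Theorem 5 below shows that no rule which fixes the size before seeing the batch can pass the logarithmic rate.

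Our main result identifies exactly which sampling budgets permit convergence. Let $h$ be the function being estimated, $x^*$ the desired limit, and $B(n)$ the number of samples allowed during the first $n$ iterations. Let $\ell_j$ denote the $j$-fold iterated logarithm.

| Class of problems | Convergence can be guaranteed within budget $B$ if and only if |
|---|---|
| $h$ arbitrary | $B(n)/(n\log n)\to\infty$ |
| $h$ continuous at $x^*$ | $B(n)/(n\,\ell_j(n))\to\infty$ for some $j$ |
| $h$ continuous near $x^*$ | $B(n)/n\to\infty$ |

Sufficiency needs only a tail condition which, for additive noise, says that the mean exists. Necessity holds already for bounded or Gaussian noise. The update always uses the ordinary mean of all the samples of the current iteration. Nothing is clipped, discarded or reused.

Several ingredients come from elsewhere. That optional stopping can steer a sample mean is classical [2]. Our majority tests use the median-of-means principle [11], and our division of a resource among countably many candidates follows Levin's universal search [10]. Assadi and Wang [3] use an accumulating sample budget to remove a logarithmic factor in finding the most biased of many coins. Iterated logarithms arise in that problem when adaptivity is limited [1].

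Section 2 explains the idea on one variable. Section 3 defines the rule and states the results, Section 4 gives applications, and Section 5 concludes. All proofs are in the Appendix.

# 2 Sequential Sampling Control

Suppose we seek the root $x^*=0$ of $h(x)=x$, and a measurement at $x$ returns $x+\xi$, with independent, identically distributed errors $\xi$ of mean zero. Let $\Pi$ be the projection onto $[-1,1]$, and let a bar with superscript $m$ denote an average of $m$ terms. With unit stepsize the recursion is

$$X^{(n+1)}=\Pi\big(X^{(n)}-\bar Y_n^{L(n)}\big)=\Pi\big(-\bar\xi_n^{L(n)}\big). \tag{1}$$

Convergence requires every late batch to be accurate. A batch of $m$ Gaussian errors is inaccurate with probability about $e^{-cm}$. A size chosen in advance must therefore protect against the worst of $n$ batches, which is the source of the factor $\log n$.

An observer who knew $h$ approximately could do much better. She would watch the running mean and ask for another sample only while it was far from $h(X^{(n)})$. Unlucky batches would be prolonged, and the others would end early.

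We do not know $h$, but we can consult countably many observers, one for each polynomial with rational coefficients and each rational tolerance. Each receives a fixed share of the budget and pays for the samples she requests. A batch ends when every observer who can still pay is satisfied. Those with a wrong polynomial merely waste their own shares. We shall show that an observer with a good polynomial spends a vanishing fraction of her share, whatever the others do. From some time on she can always pay, so every batch ends with her approval. We never have to find out which observer she is.

# 3 Convergence

## 3.1 Definitions

All norms are Euclidean.

- Let $D\subset\mathbb R^K$ be compact. A sample $Y^1(x)$ at $x\in D$ has law $\mu_x$ on $\mathbb R^p$ and mean $Y(x)$, where $x\mapsto\mu_x$ is a Borel kernel. Given $g:\mathbb R^p\to\mathbb R^K$, put $h(x)=g(Y(x))$.

- The algorithm consists of a stepsize $a>0$ and a Borel map $H:\mathbb R^K\times D\to\mathbb R^K$. As in [4], the constraints are built into $H$, so that $x+aH(v,x)\in D$ for all $v$ and $x$. Starting from $X^{(1)}\in D$, we iterate

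$$X^{(n+1)}=X^{(n)}+aH\Big(g\big(\bar Y_n^{L(n)}\big),X^{(n)}\Big),\qquad \bar Y_n^m=\frac1m\sum_{k=1}^mY_n^k. \tag{2}$$

- Let $\mathcal F_n$ be generated by any external randomization and by all the potential samples $Y_i^k$, $i\le n$, $k\ge1$. Given $\mathcal F_{n-1}$, the variables $Y_n^1,Y_n^2,\dots$ are independent with law $\mu_{X^{(n)}}$.

- A *sampling rule* draws $Y_n^1,Y_n^2,\dots$ in order. After each draw it decides whether to continue, as a measurable function of the randomization and of all samples drawn so far. It stops after $L(n)$ draws, where $1\le L(n)<\infty$. Put $W(n)=L(1)+\dots+L(n)$.

- A *budget* is a deterministic sequence $B(n)=b_1+\dots+b_n$ with all $b_k\ge1$. A rule is *within budget* if $W(n)\le B(n)$ for every $n$, on every sample path.

- For $t\ge1$, put $\ell_0(t)=t$ and $\ell_{j+1}(t)=\max\{1,\log\ell_j(t)\}$.

**The tests.** Let $\mathcal U$ consist of the empty set and the open balls of $\mathbb R^K$ with rational center and radius. Let $\Lambda$ consist of the constant positive integer sequences and the sequences $\ell_1,\ell_2,\dots$. A test may *object* at $(n,m)$, that is, after the $m$th sample of iteration $n$. There are two kinds.

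A *model test* is specified by $U\in\mathcal U$, a polynomial map $f:\mathbb R^K\to\mathbb R^K$ with rational coefficients, and a rational $\epsilon>0$. It objects if

$$X^{(n)}\in U\quad\text{and}\quad \big|g(\bar Y_n^m)-f(X^{(n)})\big|>\epsilon/2 .$$

A *majority test* is specified by $U\in\mathcal U$, $\lambda\in\Lambda$, an integer $q\ge1$ and a rational $\eta>0$. It splits the first $rq$ samples of the iteration into $r=\lfloor m/q\rfloor$ consecutive blocks of length $q$. It objects if $X^{(n)}\notin U$ and at least one of the following holds:

- $r<\lambda(n)$;
- at most $r/2$ of the block means lie within distance $2\eta$ of $\bar Y_n^m$.

**The rule $R_B$.** Number all the tests $1,2,\dots$ in any way, and give test $i$ the cumulative allowance

$$A_i(n)=\lfloor 2^{-i}(B(n)-n)\rfloor .$$

At iteration $n$ proceed as follows.

1. Draw one sample.
2. Look for the smallest $i$ such that test $i$ objects and has been charged fewer than $A_i(n)$ times since the start of the run.
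3. If there is one, charge it once, draw another sample and return to step 2. Otherwise stop and apply (2).

Only the tests with $2^i\le B(n)$ need to be examined. Since each $A_i$ is nondecreasing, $W(n)\le n+\sum_iA_i(n)\le B(n)$. Thus $R_B$ is within budget. It uses no knowledge of $\mu_x$, $h$ or $x^*$.

## 3.2 Assumptions and Results

**Assumptions:**

*A1′. Integrable tail bound.* $\displaystyle\int_0^\infty\sup_{x\in D}P\big[|Y^1(x)|>t\big]\,dt<\infty$.

*A2′. Continuity.* The map $g$ is continuous.

*A3. Stability.* For each $\delta>0$ there are $N\ge1$ and $\epsilon>0$ with the following property. If $z^{(0)}\in D$ and

$$z^{(k+1)}=z^{(k)}+aH\big(h(z^{(k)})+\epsilon_k,z^{(k)}\big),\qquad|\epsilon_k|\le\epsilon,\quad 0\le k<N,$$

then $|z^{(N)}-x^*|\le\delta$.

A3 is equivalent to the stability assumption of [4]. That paper asks for the same bound at times $N,\dots,2N$, which follows by considering the last $N$ steps. It also assumes that $Y$ is bounded and $g$ is continuous, together with:

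- (A1) $\sup_xE\exp\langle\alpha,Y^1(x)-Y(x)\rangle$ is finite near $\alpha=0$ and differentiable at $0$;
- (A2) $g$ is uniformly continuous on the range of the samples.

These assumptions imply A1′ and A2′.

The first result says that no rule can spend much of its budget on inaccurate running means. Let $Q_\eta(n)$ be the number of pairs $(k,m)$ with $k\le n$, $1\le m\le L(k)$ and $|\bar Y_k^m-Y(X^{(k)})|>\eta$.

**THEOREM 1:** Assume A1′ and $B(n)/n\to\infty$. For any rule within budget, almost surely, $Q_\eta(n)=o(B(n))$ for every $\eta>0$.

**PROOF:** In the Appendix.

Next let $e_n=g(\bar Y_n^{L(n)})-h(X^{(n)})$ be the error passed to the algorithm, and put

$$J_\epsilon(n)=\#\{k\le n:|e_k|>\epsilon\},\qquad V_U(n)=\#\{k\le n:X^{(k)}\notin U\}.$$

Call $U\in\mathcal U$ *$\epsilon$-regular* if some polynomial map $f$ with rational coefficients satisfies $|f-h|\le\epsilon/4$ on $U\cap D$. The empty set is always $\epsilon$-regular. Constants implicit in $O(\cdot)$ may depend on the sample path.

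**THEOREM 2:** Assume A1′, A2′ and $B(n)/n\to\infty$, and use $R_B$. Almost surely, the following hold for every rational $\epsilon>0$ and every $\epsilon$-regular $U$.

(i) For all large $n$, $X^{(n)}\in U$ implies $|e_n|\le\epsilon$.

(ii) If $\lambda\in\Lambda$ satisfies $\lambda(n)V_U(n)=o(B(n))$, then

$$J_\epsilon(n)\le O(1)+2\sum_{k\le n}e^{-2\lambda(k)}.$$

**PROOF:** In the Appendix.

Our main theorem is the following.

**THEOREM 3:** Assume A1′, A2′ and A3. Under $R_B$ we have $W(n)\le B(n)$ for all $n$, and

$$\lim_{n\to\infty}X^{(n)}=x^*\quad a.s.$$

from every starting point, in each of these cases:

(i) $B(n)/(n\log n)\to\infty$;

(ii) $h$ is continuous at $x^*$, and $B(n)/(n\,\ell_j(n))\to\infty$ for some $j\ge1$;

(iii) $h$ is continuous on a neighborhood of $x^*$ in $D$, and $B(n)/n\to\infty$.

**PROOF:** In the Appendix.

For the converse, say that a rule *fails* on a problem if

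$$P\big[X^{(n)}\to x^*\ \text{ and }\ W(n)=O(B(n))\big]=0 .$$

Such a rule does not converge even when it may overspend by a random constant factor.

**THEOREM 4:** In each case below there is a family of problems such that every sampling rule fails on some member. The members have $K=p=1$, satisfy all the assumptions of [4], and differ only in the laws $\mu_x$. The rule may know $D$, $a$, $g$, $H$ and $x^*$.

(i) $\liminf B(n)/(n\log n)<\infty$.

(ii) $\liminf B(n)/(n\,\ell_j(n))<\infty$ for every $j\ge1$. Here every member has $h$ continuous at $x^*$.

(iii) $\liminf B(n)/n<\infty$. Here the family is the single problem (1) with standard Gaussian errors.

**PROOF:** In the Appendix.

The last two results show that sequential stopping and A1′ are both needed.

**THEOREM 5:** In (1), suppose that each $L(n)$ is chosen before any sample of iteration $n$ is seen. Almost surely on the event $\{X^{(n)}\to0\}$:

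(i) $W(n)/(n\log n)\to\infty$ if the errors are standard Gaussian;

(ii) $W(n)/n^{\alpha/(\alpha-1)}\to\infty$ if the errors are symmetric stable of index $\alpha\in(1,2)$.

**PROOF:** In the Appendix.

**THEOREM 6:** Let $\Gamma:[0,\infty)\to[0,1]$ be nonincreasing with $\int_0^\infty\Gamma=\infty$. There are a problem and a budget with $B(n)/n\to\infty$ for which every rule fails, although A2′ and A3 hold, $Y$ is bounded, $h\equiv0$, and $P[|Y^1(x)|>t]\le\Gamma(t)$ for all $x$ and $t$.

**PROOF:** In the Appendix.

## 3.3 Discussion

The two kinds of test complement each other. A good model test makes no mistakes, but it is available only where $h$ can be approximated. A majority test works everywhere, but it pays on the order of $\lambda$ samples for an error probability of $e^{-2\lambda}$. Case (i) of Theorem 3 needs only majority tests. It would be routine if we could replace the sample mean in (2) by a median of means. Theorem 1 is what allows us to keep the sample mean.

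In case (iii), majority tests bring the iterates near $x^*$, and model tests keep them there.

In case (ii), the ball on which a model is accurate shrinks with the tolerance, and the iterates may keep leaving it. However, if they leave it only a fraction $1/\ell_j(n)$ of the time, we can afford $\ell_j(n)$ blocks on each such occasion. This reduces the fraction of inaccurate steps to $1/\ell_{j-1}(n)$. After finitely many such improvements, only finitely many inaccurate steps remain. Theorem 4(ii) shows that this hierarchy belongs to the problem itself.

The belief stated in [4] is therefore correct, in an averaged sense, in two situations: when sample sizes are fixed before the batch is seen (Theorem 5), and when nothing is assumed about $h$ (Theorem 4(i)). Sequential stopping and continuity at the single point $x^*$ are together enough to go below the logarithmic rate. The examples for Theorem 4(i) and (ii) use discontinuous $H$, which the framework of [4] expressly allows.

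A1′ holds if $\sup_xE|Y^1(x)|^{1+\beta}<\infty$ for some $\beta>0$. It also holds if $Y^1(x)=Y(x)+\xi$ with $Y$ bounded and $\xi$ a fixed integrable error.

Like the theorem it improves, Theorem 3 gives no rate of convergence. A suitable test may come late in the list, so we make no claim about the performance of $R_B$ on short runs.

# 4 Applications

## 4.1 The Robbins-Monro Algorithm

Let $D$ be compact and convex, with projection $\Pi_D$, and consider

$$X^{(n+1)}=\Pi_D\Big(X^{(n)}-a\,g\big(\bar Y_n^{L(n)}\big)\Big). \tag{3}$$

Suppose that $x\mapsto x-ah(x)$ is a contraction on $D$ with modulus $\kappa<1$. Let $x^*$ be the fixed point of its composition with $\Pi_D$. This is the root of $h$ if $h$ has one in $D$. Then $h$ is Lipschitz, and A3 holds because

$$|z^{(N)}-x^*|\le\kappa^N\operatorname{diam}D+a\epsilon/(1-\kappa).$$

Under A1′ and A2′, Theorem 3(iii) gives almost sure convergence for every budget with $B(n)/n\to\infty$.

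For example, take (1) with stable errors of index $3/2$. By Theorem 5, sample sizes fixed before each batch must average more than any multiple of $n^2$. With $R_B$, an average of $\log\log\log n$ is enough, as is any slower divergent sequence.

## 4.2 Gradient-based Routing

Split a Poisson stream among $K$ first-come first-served $M/M/1$ queues with service rates $\nu_i$, so as to minimize the sum of the mean waiting times. Keep each arrival rate $x_i$ in a compact subinterval of $(0,\nu_i)$. The gradient has components $h_i(x)=(\nu_i-x_i)^{-2}$.

For one busy period of queue $i$, let $C$ be the number of customers, $T$ the duration and $S$ the total waiting time. The likelihood-ratio estimator of [13], used in [4, Section 4.2], averages the vectors

$$\big(S,\ (C/x_i-T)S,\ (C/x_i-T)C,\ C\big)$$

and applies the map $y\mapsto y_2/y_4-y_1y_3/y_4^2$.

Assumption A1 fails here. With probability $\big(x_ie^{-\nu_i}/(x_i+\nu_i)\big)^k$, at least $k$ customers arrive during the first service and each of the first $k$ needs at least one unit of service. Then $S\ge k(k-1)/2$. Hence $Ee^{\alpha S}=\infty$ for every $\alpha>0$.

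Assumption A1′ does hold. Since $S\le CT$, each coordinate is bounded by a constant times $(C+T)^3$. The variables $C$ and $T$ are stochastically largest at the largest admissible arrival rate, where they have moments of all orders. To obtain A2′, replace $y_4$ by $\max\{y_4,1\}$, which changes no estimate.

Theorem 3(iii) therefore applies to every gradient algorithm for this problem that satisfies A3. By Section 4.1, this includes (3) for small $a$. For Gallager's algorithm [5], A3 remains a hypothesis, as it is in [4].

# 5 Conclusions

When sample sizes may be stopping times, the sampling effort needed for almost sure convergence is determined by the regularity of $h$ around the solution. We have found this effort exactly in three classes of problems, under a sharp first-moment tail condition. For continuous $h$, any average sample size that tends to infinity suffices. It remains to find rules with the same guarantees that also perform well over short runs.

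# References

[1] A. Agarwal, S. Agarwal, S. Assadi and S. Khanna, "Learning with Limited Rounds of Adaptivity: Coin Tossing, Multi-Armed Bandits, and Ranking from Pairwise Comparisons", *Proc. Conf. on Learning Theory*, 2017.

[2] F. J. Anscombe, "Fixed-Sample-Size Analysis of Sequential Observations", *Biometrics*, Vol. 10, 1954, pp. 89-100.

[3] S. Assadi and C. Wang, "Exploration with Limited Memory: Streaming Algorithms for Coin Tossing, Noisy Comparisons, and Multi-Armed Bandits", *Proc. ACM Symp. on Theory of Computing*, 2020; arXiv:2004.04666.

[4] P. Dupuis and R. Simha, "On Sampling-controlled Stochastic Approximation", *IEEE Trans. on Automatic Control*, Vol. 36, 1991, pp. 915-924.

[5] R. G. Gallager, "A Minimum Delay Routing Algorithm Using Distributed Computation", *IEEE Trans. on Communications*, Vol. 25, 1977, pp. 73-85.

[6] Y. Ha, S. Shashaani and R. Pasupathy, "Complexity of Zeroth- and First-order Stochastic Trust-Region Algorithms", arXiv:2405.20116, 2024.

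[7] F. S. Hashemi, S. Ghosh and R. Pasupathy, "On Adaptive Sampling Rules for Stochastic Recursions", *Proc. Winter Simulation Conf.*, 2014.

[8] T. Homem-de-Mello, "Variable-Sample Methods for Stochastic Optimization", *ACM Trans. on Modeling and Computer Simulation*, Vol. 13, 2003, pp. 108-133.

[9] B. Jastrzębski, "A Stochastic Gradient Method with Self-Piloted Sample Sizes", arXiv:2612.28818, 2026.

[10] L. A. Levin, "Universal Sequential Search Problems", *Problems of Information Transmission*, Vol. 9, 1973, pp. 265-266.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] R. Pasupathy, P. Glynn, S. Ghosh and F. S. Hashemi, "On Sampling Rates in Simulation-Based Recursions", *SIAM J. Optimization*, Vol. 28, 2018, pp. 45-73.

[13] M. I. Reiman and A. Weiss, "Sensitivity Analysis for Simulations via Likelihood Ratios", *Operations Research*, Vol. 37, 1989, pp. 830-844.

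[14] H. Robbins and S. Monro, "A Stochastic Approximation Method", *Ann. Math. Stat.*, Vol. 22, 1951, pp. 400-407.

[15] D. Williams, *Probability with Martingales*, Cambridge Univ. Press, 1991.

# Appendix

We use two standard facts [15, Chapter 12], valid for any filtration $(\mathcal H_k)$.

**(F1)** *Martingale strong law.* If $(Z_k)$ is adapted and $\sum_kk^{-2}EZ_k^2<\infty$, then $n^{-1}\sum_{k\le n}(Z_k-E[Z_k|\mathcal H_{k-1}])\to0$ a.s.

**(F2)** *Lévy's Borel-Cantelli lemma.* Let $C_k\in\mathcal H_k$ and $\pi_k=P[C_k|\mathcal H_{k-1}]$. Almost surely, either $\sum\pi_k<\infty$ and finitely many $C_k$ occur, or $\sum\pi_k=\infty$ and $\sum_{k\le n}1_{C_k}\big/\sum_{k\le n}\pi_k\to1$.

**PROOF OF THEOREM 1:** By A1′, $Y$ is bounded and the nonincreasing function

$$G(t)=\sup_xP\big[|Y^1(x)-Y(x)|>t\big]$$

is integrable. Hence $\gamma(c)=cG(c)+\int_c^\infty G$ tends to $0$ as $c\to\infty$.

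Fix $c,\beta>0$. Put $\xi_n^k=Y_n^k-Y(X^{(n)})$ and

$$\hat\xi_n^k=\xi_n^k1\{|\xi_n^k|\le c\}-E\big[\xi_n^k1\{|\xi_n^k|\le c\}\,\big|\,\mathcal F_{n-1}\big].$$

Given $\mathcal F_{n-1}$, the variable $\xi_n^k$ has mean zero, and $|\xi_n^k|1\{|\xi_n^k|>c\}$ has mean at most $\gamma(c)$. Therefore

$$|\hat\xi_n^k|\le2c,\qquad|\xi_n^k-\hat\xi_n^k|\le|\xi_n^k|1\{|\xi_n^k|>c\}+\gamma(c). \tag{4}$$

*The bounded parts.* Let $\rho_n=\sup_{m\ge0}\big(|\sum_{k\le m}\hat\xi_n^k|-\beta m\big)\ge0$. Apply Hoeffding's inequality to each coordinate and use $(\beta m+t)^2/m\ge\beta^2m+2\beta t$. For $t\ge0$ this gives

$$P[\rho_n>t\,|\,\mathcal F_{n-1}]\le2p\sum_{m\ge1}\exp\Big(-\frac{\beta^2m+2\beta t}{8pc^2}\Big).$$

The conditional second moments of the $\rho_n$ are thus bounded by a constant. By (F1), $\sum_{k\le n}\rho_k=O(n)$ a.s.

*The large parts.* List the samples actually drawn in chronological order, and let $Z_w$ be the value of $|\xi|1\{|\xi|>c\}$ for the $w$th. The decision to draw a sample is made before it is seen. So, given the randomization and the earlier draws, the $w$th sample has law $\mu_x$, where $x$ is the current iterate. In particular $Z_w$ has conditional mean at most $\gamma(c)$, and $P[Z_w>t]\le G(t)$.

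Since $\sum_wG(w)<\infty$, almost surely $Z_w\le w$ for all large $w$. Also

$$\sum_{w\ge1}w^{-2}E\big[Z_w^21\{Z_w\le w\}\big]\le\int_0^\infty2tG(t)\sum_{w\ge t}w^{-2}\,dt\le4\int_0^\infty G<\infty .$$

Applying (F1) to $Z_w1\{Z_w\le w\}$ gives $\limsup_w(Z_1+\dots+Z_w)/w\le\gamma(c)$ a.s.

*Conclusion.* Let $M_k=\max_{m\le L(k)}|\xi_k^1+\dots+\xi_k^m|$. By (4),

$$\sum_{k\le n}M_k\le(\beta+\gamma(c))W(n)+\sum_{k\le n}\rho_k+\sum_{w\le W(n)}Z_w .$$

Since $W(n)\le B(n)$ and $n=o(B(n))$, we get $\limsup_n\sum_{k\le n}M_k/B(n)\le\beta+2\gamma(c)$ a.s. Letting $\beta\to0$ and $c\to\infty$ along sequences gives $\sum_{k\le n}M_k=o(B(n))$ a.s.

A pair $(k,m)$ counted by $Q_\eta(n)$ satisfies $\eta m<M_k$. Hence $Q_\eta(n)\le\eta^{-1}\sum_{k\le n}M_k=o(B(n))$. $\square$

**PROOF OF THEOREM 2:** We begin with a pathwise property of $R_B$.

$(*)$ *If a test objects at only $o(B(n))$ of the pairs $(k,m)$ with $k\le n$ and $m\le L(k)$, then for all large $n$ it does not object at $(n,L(n))$.*

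Indeed, test $i$ is charged only when it objects, and $A_i(n)/B(n)\to2^{-i}$. So for large $n$ it has been charged fewer than $A_i(n)$ times when iteration $n$ ends. An objection at that moment would have forced another sample.

There are countably many triples $(\epsilon,U,\lambda)$, so we may fix one. Since $Y$ is bounded and $g$ is continuous, there is a rational $\eta>0$ such that, for all $x\in D$,

$$|y-Y(x)|\le3\eta\quad\Longrightarrow\quad|g(y)-h(x)|\le\epsilon/4. \tag{5}$$

(i) Choose $f$ as in the definition of $\epsilon$-regularity, and consider the model test $(U,f,\epsilon)$. If it objects at $(k,m)$, then $|g(\bar Y_k^m)-h(X^{(k)})|>\epsilon/4$. By (5), $|\bar Y_k^m-Y(X^{(k)})|>\eta$. The test therefore objects at most $Q_\eta(n)=o(B(n))$ times in the first $n$ iterations. By $(*)$, for large $n$ with $X^{(n)}\in U$, we have $|e_n|\le\epsilon/2+\epsilon/4$.

(ii) Call a block of $q$ samples of iteration $n$ *bad* if its mean is farther than $\eta$ from $Y(X^{(n)})$. By (4), the conditional expectation of this distance is at most $2c/\sqrt q+2\gamma(c)$ for every $c$. So we can choose $q$ such that, given $\mathcal F_{n-1}$, each block is bad with probability at most $e^{-6}/4$.

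Divide the whole sequence $Y_n^1,Y_n^2,\dots$ into blocks of length $q$. They are conditionally independent. The conditional probability that at least half of the first $r$ are bad is at most $2^r(e^{-6}/4)^{r/2}=e^{-3r}$. Let $T_n$ be the largest $r\ge1$ for which this happens, with $T_n=0$ if there is none. For real $u\ge1$,

$$P[T_n\ge u\,|\,\mathcal F_{n-1}]\le\sum_{r\ge u}e^{-3r}\le e^{-2u}.$$

By (F1) and (F2), almost surely

$$\sum_{k\le n}T_k=O(n),\qquad\#\{k\le n:T_k\ge\lambda(k)\}\le O(1)+2\sum_{k\le n}e^{-2\lambda(k)}. \tag{6}$$

Consider the majority test $(U,\lambda,q,\eta)$. If $m\ge q(\lambda(k)+T_k+1)$, then $r=\lfloor m/q\rfloor$ exceeds both $\lambda(k)$ and $T_k$. More than half of the first $r$ block means are then within $\eta$ of $Y(X^{(k)})$. If also $|\bar Y_k^m-Y(X^{(k)})|\le\eta$, the test does not object at $(k,m)$. It never objects when $X^{(k)}\in U$. Since $\lambda$ is nondecreasing, its number of objections in the first $n$ iterations is at most

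$$q\lambda(n)V_U(n)+q\sum_{k\le n}(T_k+1)+Q_\eta(n).$$

Under the hypothesis of (ii) this is $o(B(n))$, so $(*)$ applies.

Now let $n$ be large, with $X^{(n)}\notin U$ and $T_n<\lambda(n)$. The test does not object at $(n,L(n))$, so $r=\lfloor L(n)/q\rfloor\ge\lambda(n)>T_n$. More than half of the $r$ block means are within $2\eta$ of $\bar Y_n^{L(n)}$, and more than half are within $\eta$ of $Y(X^{(n)})$. Some block mean has both properties. Hence $|\bar Y_n^{L(n)}-Y(X^{(n)})|\le3\eta$, and $|e_n|\le\epsilon$ by (5).

Together with (i), this shows that for large $n$, $|e_n|>\epsilon$ implies $T_n\ge\lambda(n)$. The claim follows from (6). $\square$

**PROOF OF THEOREM 3:** The budget bound was shown in Section 3.1. In all three cases $B(n)/n\to\infty$, so we may fix a sample path on which the conclusions of Theorem 2 hold. All tolerances below are rational. By A3, applied to the last $N$ steps, it suffices to prove that $e_n\to0$.

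A3 also has the following consequence. If $U\in\mathcal U$ contains $x^*$, there are $N$ and $\epsilon'>0$ such that, for $n>N$,

$$|e_{n-N}|,\dots,|e_{n-1}|\le\epsilon'\quad\Longrightarrow\quad X^{(n)}\in U. \tag{7}$$

In particular,

$$V_U(n)\le N+NJ_{\epsilon'}(n). \tag{8}$$

For $i\ge0$, let $(P_i)$ be the statement that $J_\epsilon(n)=O(n/\ell_i(n))$ for every $\epsilon>0$. Thus $(P_0)$ says that $e_n\to0$. For $i\ge1$,

$$\sum_{k\le n}e^{-2\ell_i(k)}\le\sum_{k\le n}\ell_{i-1}(k)^{-2}=O\big(n/\ell_{i-1}(n)\big).$$

For $i=1$ the last bound is the convergence of $\sum k^{-2}$. For $i\ge2$ it follows by splitting the sum at $\sqrt n$, since $\ell_{i-1}(\sqrt n)\ge\ell_{i-1}(n)/2$ for large $n$. Theorem 2(ii) with $\lambda=\ell_i$ therefore gives:

$(**)$ *Let $i\ge1$. If for every $\epsilon$ there is an $\epsilon$-regular $U$ with $\ell_i(n)V_U(n)=o(B(n))$, then $(P_{i-1})$ holds.*

(i) Take $i=1$ and $U=\emptyset$ in $(**)$. Since $V_\emptyset(n)=n$, we obtain $(P_0)$.

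(ii) Taking $i=j$ and $U=\emptyset$ gives $(P_{j-1})$. Suppose $(P_i)$ holds for some $i\ge1$, and let $\epsilon>0$. By continuity at $x^*$, some ball $U\in\mathcal U$ containing $x^*$ is $\epsilon$-regular, with $f$ constant. By (8) and $(P_i)$,

$$\ell_i(n)V_U(n)=O(n)=o(B(n)).$$

So $(**)$ gives $(P_{i-1})$. After finitely many steps we reach $(P_0)$.

(iii) Apply Theorem 2(ii) with $U=\emptyset$ and $\lambda$ constant. It gives $\limsup J_\epsilon(n)/n\le2e^{-2\lambda}$ for every positive integer $\lambda$. Hence $J_\epsilon(n)=o(n)$ for every $\epsilon$.

Choose $U\in\mathcal U$ containing $x^*$ such that $h$ is continuous on the compact set $\bar U\cap D$. By the Weierstrass approximation theorem, $U$ is $\epsilon$-regular for every $\epsilon$. Take $N$ and $\epsilon'$ as in (7). By Theorem 2(i) there is $n_0>N$ such that, for $n\ge n_0$, $X^{(n)}\in U$ implies $|e_n|\le\epsilon'$.

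Since $J_{\epsilon'}(n)=o(n)$, the premise of (7) holds for some $n\ge n_0$. Then $X^{(n)}\in U$, so $|e_n|\le\epsilon'$, and the premise holds for $n+1$. By induction the iterates stay in $U$ from then on. Theorem 2(i), applied with each $\epsilon$, now gives $e_n\to0$. $\square$

**PROOF OF THEOREM 4:** Parts (i) and (ii) share one construction. The algorithm plays rounds of two iterations. In the first it guesses an unknown sign from noisy samples. In the second the sign is revealed, and a wrong guess is penalized.

*Construction.* Let $D=[0,1]$, $x^*=0$, $a=1$ and $g(y)=y$. Consider the symbols $(t,s,u)$, with integers $t,s\ge1$ and $u\in\{-1,0,1\}$. We call $t$ the *round* and $s$ the *rank*. Identify the symbols with distinct points of $D$, placing those of rank $s$ in the interval $(1/(s+1),1/s)$. Start at $(1,1,0)$.

The construction uses two functions with positive integer values, to be chosen later: a nondecreasing $\sigma(t)\to\infty$, and $d(t,s)$. With $\operatorname{sgn}0=1$, define $F(v,x)=x+H(v,x)$ by

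$$F(v,(t,s,0))=(t,s,\operatorname{sgn}v)$$

and, for $u=\pm1$,

$$F(v,(t,s,u))=\begin{cases}(t+1,\ \sigma(t),\ 0)&\text{if }\operatorname{sgn}v=u,\\ (t+1,\ \max\{d(t,s)-1,1\},\ 0)&\text{otherwise.}\end{cases}$$

At all other points of $D$ put $F=0$.

The family is indexed by sequences $\theta=(\theta_t)$ of signs. Put $\Delta=4^{-d(t,s)}$. At $(t,s,0)$ a sample takes the values $\pm1$, with mean $\theta_t\Delta$. At $(t,s,\pm1)$ it equals $\theta_t\Delta$. Elsewhere it equals $0$. All these maps are Borel, because there are only countably many symbols.

*The assumptions.* Samples lie in $[-1,1]$, so the supremum in A1 lies between $1$ and $e^{\alpha^2/2}$. This gives A1, and A2 is clear.

For A3, take an integer $S\ge1/\delta$ and $t_0$ with $\sigma(t_0)\ge S$. Put $\epsilon=4^{-S}/2$ and $N=2t_0+1$. A perturbed path that starts outside the symbols moves to $0$ and stays there. A path that starts at a symbol completes $t_0$ full rounds in $N$ steps, and the last of them has index $t\ge t_0$.

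If $d(t,s)\le S$ in that round, both perturbed inputs have sign $\theta_t$, and the new rank is $\sigma(t)\ge S$. If $d(t,s)>S$, both possible new ranks are at least $S$. So $z^{(N)}$ has rank at least $S$, and $|z^{(N)}|\le\delta$.

*The probability of a wrong guess.* Fix a rule, and let the $\theta_t$ be independent fair signs. By Fubini's theorem it suffices to show that the event $\{X^{(n)}\to0,\ W(n)=O(B(n))\}$ has probability zero under the joint law.

Round $t$ consists of iterations $2t-1$ and $2t$. Call it *wrong* if the guess $u$ differs from $\theta_t$, and let $\chi_t$ be the indicator of this event. The second case in the definition of $F$ occurs exactly in the wrong rounds. Let $\mathcal G_t$ be generated by the randomization and the samples drawn through iteration $2t-1$. The guess is $\mathcal G_t$-measurable, and $\chi_t$ is $\mathcal G_{t+1}$-measurable.

The history before round $t$ is independent of $\theta_t$, and the stopping decisions depend only on the randomization and the observed values. So if the samples of iteration $2t-1$ are $y_1,\dots,y_L$, the posterior odds of $\theta_t=1$ given $\mathcal G_t$ are

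$$\prod_{k=1}^L\frac{1+\Delta y_k}{1-\Delta y_k}.$$

Since $\Delta\le1/4$, each factor lies between $e^{-3\Delta}$ and $e^{3\Delta}$. Therefore

$$\pi_t:=E[\chi_t\,|\,\mathcal G_t]\ge\tfrac12\exp\big(-3\Delta L(2t-1)\big)\ge\tfrac12e^{-L(2t-1)}. \tag{9}$$

*Part (i).* Let $\sigma(t)=t$. Let $d(t,s)=k$ when $t$ belongs to the set $\mathcal T_k$ of odd multiples of $2^{k-1}$.

Fix $k$. A wrong round in $\mathcal T_k$ leads to a rank of at most $k$. On $\{X^{(n)}\to0\}$ there are thus only finitely many such rounds. By (F2) and (9), almost surely on this event,

$$C:=\sum_{t\in\mathcal T_k}\exp\big(-3\cdot4^{-k}L(2t-1)\big)<\infty .$$

Let $r_n\sim2^{-k-1}n$ be the number of $t\in\mathcal T_k$ with $t\le n/2$. Jensen's inequality gives $r_n\exp(-3\cdot4^{-k}W(n)/r_n)\le C$. Hence

$$\liminf_n\frac{W(n)}{n\log n}\ge\frac{2^k}{6}.$$

As $k$ is arbitrary, $W(n)/(n\log n)\to\infty$ almost surely on $\{X^{(n)}\to0\}$. Under the hypothesis of (i), this excludes $W(n)=O(B(n))$.

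*Part (ii).* Let $d(t,s)=s$. At a symbol $x$ of rank $s$ we have $|h(x)|=4^{-s}\le x$, and $h=0$ elsewhere. So $h$ is continuous at $0$.

Since $\liminf B(n)/(n\ell_{2j+2}(n))<\infty$ and $\ell_{2j+2}=o(\ell_{2j+1})$, we can choose $n_1<n_2<\cdots$ with

$$n_j\ge2^j,\qquad\ell_{2j+1}(n_j)\ge5,\qquad jB(n_j)\le n_j\,\ell_{2j+1}(n_j). \tag{10}$$

Put $\sigma(t)=\min\{j:t\le n_j\}$. By induction on $t$, the rank in round $t$ is at most $\sigma(t)$. Each wrong round lowers the rank by one, unless it is already $1$. So $j$ consecutive wrong rounds before round $n_j$ lead to rank $1$, that is, to an iterate greater than $1/2$. We show that such a run is very likely unless $W(n_j)>jB(n_j)$.

Fix $j$, and write $n=n_j$ and $I=\{t:n/4<t\le n/2\}$. For $0\le i\le j$, let $I_i$ be the set of $t\in I$ such that the $i$ preceding rounds all lie in $I$ and are wrong. Let $m_i=|I_i|$. Then $\{t\in I_i\}\in\mathcal G_t$, $m_0\ge n/5$, and

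$$m_{i+1}\ge\sum_{t\in I_i}\chi_t-1 .$$

We have

$$E[e^{\pi_t/2-\chi_t}|\mathcal G_t]=e^{\pi_t/2}\big(1-(1-e^{-1})\pi_t\big)\le1 .$$

Successive conditioning gives $E\exp\sum_{t\in I_i}(\pi_t/2-\chi_t)\le1$. By Markov's inequality, outside an event of probability at most $j/n$,

$$\sum_{t\in I_i}\chi_t\ge\frac12\sum_{t\in I_i}\pi_t-\log n\qquad\text{for all }i<j .$$

By (9) and Jensen's inequality we then have, whenever $i<j$ and $m_i>0$,

$$m_{i+1}\ge\tfrac14m_i\exp\big(-W(n)/m_i\big)-\log n-1. \tag{11}$$

Suppose in addition that $W(n)\le jB(n)$. We claim that

$$m_i\ge n/\ell_{2(j-i)+1}(n),\qquad0\le i\le j .$$

For $i=0$ this follows from (10). Assume it for some $i<j$, and put

$$w=\ell_{2(j-i)+1}(n)\ge5,\qquad w'=\ell_{2(j-i)-1}(n)=\exp(e^w)\le\log n .$$

By (10), $W(n)/m_i\le\ell_{2j+1}(n)\,w\le w^2$. For $w\ge5$ we have $8we^{w^2}\le\exp(e^w)$. Also $n/w'\ge n/\log n\ge\log n+1$. So (11) gives

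$$m_{i+1}\ge\frac{n}{4w}e^{-w^2}-\log n-1\ge\frac{2n}{w'}-\frac n{w'}=\frac n{w'},$$

which proves the claim. In particular $m_j>0$, so $I$ contains $j$ consecutive wrong rounds.

Finally, $\sum_jj/n_j<\infty$. By the Borel-Cantelli lemma, almost surely, for every large $j$ either $W(n_j)>jB(n_j)$ or some iterate after time $n_j/4$ exceeds $1/2$. If $W(n)=O(B(n))$, the first alternative occurs only finitely often, so $X^{(n)}$ does not converge to $0$.

*Part (iii).* Problem (1) has $D=[-1,1]$, $a=1$, $g(y)=y$ and $H(v,x)=\Pi(x-v)-x$. With Gaussian errors it satisfies A1 and A2, and A3 holds with $N=1$.

Fix $m$, and choose $\epsilon\in(0,1)$ such that the event $\{\min_{k\le m}|\bar\xi_n^k|>\epsilon\}$ has probability at least $1/2$. These events are independent and equally likely for different $n$, so they occur with limiting frequency at least $1/2$. If $X^{(n)}\to0$, each sufficiently late occurrence forces $L(n)>m$. Hence $\liminf W(n)/n\ge m/2$.

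As $m$ is arbitrary, $W(n)/n\to\infty$ almost surely on $\{X^{(n)}\to0\}$. This excludes $W(n)=O(B(n))$. $\square$

**PROOF OF THEOREM 5:** Let $\psi_\epsilon(m)=P[|\bar\xi_1^m|>\epsilon]$. Since $L(n)$ is $\mathcal F_{n-1}$-measurable, (F2) shows that almost surely on $\{X^{(n)}\to0\}$,

$$\sum_n\psi_\epsilon(L(n))<\infty\qquad\text{for every rational }\epsilon>0 .$$

(i) For Gaussian errors, $\psi_\epsilon(m)\ge ce^{-\epsilon^2m}$ with $c>0$. So $C=\sum_ne^{-\epsilon^2L(n)}$ is finite, and Jensen's inequality gives $W(n)\ge\epsilon^{-2}n\log(n/C)$. Since $\epsilon$ is arbitrary, the claim follows.

(ii) For stable errors, $\bar\xi_1^m$ has the law of $m^{1/\alpha-1}\xi$, and $P[|\xi|>t]\ge ct^{-\alpha}$ for $t\ge1$. So $\psi_1(m)\ge cm^{1-\alpha}$, and $\sum_nL(n)^{1-\alpha}<\infty$. By Jensen's inequality,

$$(n/2)^\alpha\,W(n)^{1-\alpha}\le\sum_{n/2<k\le n}L(k)^{1-\alpha}\to0,$$

which is the claim. $\square$

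**PROOF OF THEOREM 6:** Let $\tilde\Gamma(t)=\min\{\Gamma(t),1/t\}$. By Cauchy condensation $\sum_k2^k\Gamma(2^k)=\infty$, and hence

$$\sum_k2^k\tilde\Gamma(2^k)=\sum_k\min\{2^k\Gamma(2^k),1\}=\infty .$$

Thus $\sum_n\tilde\Gamma(cn)=\infty$ for every $c\ge1$. We can therefore choose a nondecreasing sequence $1\le c_n\to\infty$ that grows so slowly that $\sum_n\tilde\Gamma(c_nn)=\infty$. Put $B(n)=n\sqrt{c_n}$. This is a budget, and $B(n)/n\to\infty$.

Let $D=[0,1]^2$, $p=1$, $a=1$, $g(y)=(0,\max\{y-1,0\})$, and

$$x+H(v,x)=\Big(\frac{x_1}{1+x_1},\ \min\{|v|,1\}\Big).$$

When $x_1=1/n$, a sample equals $c_nn$ with probability $\tilde\Gamma(c_nn)$ and $0$ otherwise. At all other points it equals $0$. The tail bound holds because $\Gamma$ is nonincreasing. Since $0\le Y\le1$, we have $h\equiv0$. After $N$ steps with perturbations at most $\epsilon$, the two coordinates are at most $1/N$ and $\epsilon$. So A3 holds with $x^*=(0,0)$.

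Start at $(1,0)$, so that the first coordinate of $X^{(n)}$ is $1/n$. By (F2), almost surely $Y_n^1=c_nn$ for infinitely many $n$. Samples are nonnegative, so for these $n$,

$$\bar Y_n^{L(n)}\ge c_nn/W(n).$$

If $W(n)=O(B(n))$, the right side tends to infinity. The second coordinate of $X^{(n+1)}$ then equals $1$ infinitely often, and the iterates do not converge to $x^*$. $\square$
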